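# Contiguous Districting from Samples: The Limiting Price of Contiguity under Stochastic Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a graph with independent nonnegative random vertex weights, we seek $k$ connected parts with small expected maximum load, using only $t$ observations of each weight. For known distributions, Hettle, Zhu, Gupta and Xie showed that cutting a Hamiltonian path comes within an unspecified constant factor of the best unconstrained partition. We find the best possible factor as $k\to\infty$ on grid graphs with $|V|/k\to\infty$. For known distributions it is $2+h=3.691\ldots$, where $h=1+\frac12+\frac16+\frac1{42}+\cdots$. For $t=\lceil k^\alpha\rceil$, with $\alpha>0$ irrational or greater than $1/2$, it is $2+H(\alpha)$, where $H$ is the value of a knapsack problem over unit fractions. This equals $2+h$ for $\alpha>1/2$, is at least $4$ for $\alpha<1/2$, and grows like $1/\alpha$ as $\alpha\to0$. A polynomial-time algorithm approaches these factors along any Hamiltonian path. The lower bounds hold for every rule that returns connected parts.

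## 1 Introduction

Given a graph $G=(V,E)$ whose vertices carry workloads, a districting divides $V$ into $k$ parts, each served by one unit. When workloads are random, a planner can lose balance in two ways:

(i) *Contiguity:* A district must be connected, so it may have to combine vertices whose peaks would be better kept apart.

(ii) *Limited data:* A short history does not show which vertices have rare, large workloads.

Hettle, Zhu, Gupta and Xie [8] study police and fire districting in a model with both features. For known distributions, they prove that contiguity costs only a constant factor on graphs with a Hamiltonian path. They examine the number of observations experimentally. We ask what the constant is, and how it depends on the amount of data.

### 1.1 Problem Formulation

Each vertex has a weight $X_v\ge0$ of finite mean, and the weights are independent. For any quantity indexed by vertices, we write $X(S)=\sum_{v\in S}X_v$. For a partition $\mathcal P=\{V_1,\dots,V_k\}$, let
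$$L(\mathcal P)=\max_iX(V_i),\qquad \operatorname{cost}(\mathcal P)=\mathbb E\,L(\mathcal P).$$
As in [8], the benchmark $\mathrm{OPT}$ is the minimum cost over all $k$-partitions, connected or not. We assume it is positive.

A partition is *contiguous* if each part induces a connected subgraph. It is *consistent* with an ordering of $V$ if its parts are intervals. Partitions consistent with a Hamiltonian path, such as a striping path of a grid, are contiguous.

A *rule* sees $t$ independent observations of every $X_v$ and returns a contiguous $k$-partition $\mathcal P$. It may be randomized and computationally unbounded. The *price of contiguity* is
$$\rho(G,k,t)=\inf_{\text{rules}}\ \sup_{\text{distributions}}\ \frac{\mathbb E\operatorname{cost}(\mathcal P)}{\mathrm{OPT}}.$$
We write $t=\infty$ when the rule knows the distributions.

### 1.2 Contributions

Let $s_1=1$, $s_{i+1}=s_i(s_i+1)$ and $h=\sum_i1/s_i=1.69103\ldots$. For $\alpha>0$, define
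$$H(\alpha)=\sup\Big\{j+\sum_{i=1}^r\frac1{m_i-1}\ :\ j\alpha+\sum_{i=1}^r\frac1{m_i}<1\Big\},$$
over integers $j,r\ge0$ and $m_i\ge2$. Call $\alpha$ *regular* if it is irrational or greater than $1/2$.

(i) For regular $\alpha$ and large $k$, we give a polynomial-time algorithm with ratio $2+H(\alpha)+\varepsilon$ along any vertex ordering (Theorem 1). It uses $\lceil k^\alpha\rceil$ observations per vertex, whatever the size of the graph and the tails of the weights.

(ii) We prove a matching lower bound on every connected planar graph of bounded degree, once $k$ and $|V|/k$ are large (Theorem 2).

Together these give the answer.

**Corollary.** *Let $G_k$ be planar graphs of uniformly bounded degree, each with a Hamiltonian path, such that $|V(G_k)|/k\to\infty$. Then for every regular $\alpha$,*
$$\lim_{k\to\infty}\rho(G_k,k,\lceil k^\alpha\rceil)=2+H(\alpha),\qquad \lim_{k\to\infty}\rho(G_k,k,\infty)=2+h.$$

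This covers rectangular arrays of square or hexagonal cells.

For $\alpha\ge1/2$ we have $H(\alpha)=h$ (Lemma 4). For $\alpha\le1/2$, the definition gives $\lceil1/\alpha\rceil-1\le H(\alpha)\le1/\alpha$. So the price drops from $4$ to $3.691\ldots$ as $\alpha$ passes $1/2$, and further data does not improve the worst case. With $k^{o(1)}$ observations the price is unbounded.

For rational $\alpha\le1/2$, monotonicity in $t$ places all limit points between $2+H(\alpha)$ and the left limit $2+H(\alpha-)$. We do not determine the price at the jumps of $H$.

Section 2 discusses related work, Section 3 gives the algorithm, and Section 4 proves the lower bound. Appendix A contains the full analysis of the algorithm.

## 2 Related Work

Without contiguity, our problem is stochastic load balancing. Kleinberg, Rabani and Tardos [11] gave a constant-factor approximation using Hui's effective bandwidth $\log_k\mathbb E\,k^X$ [10]. Constant factors are also known for unrelated machines [7], and there are approximation schemes for exponential [6] and Poisson [4] weights.

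The closest result is Theorem 5 of [8], which carries the argument of [11] over to consistent partitions. From these two papers we take the plan of truncating each weight and replacing it by a deterministic size. We know of no earlier sharp constant for this problem, and no earlier guarantee from samples.

| Work | Information | Ratio to OPT | Contiguous |
|---|---|---|---|
| Kleinberg et al. [11] | distributions | $O(1)$ | No |
| Random assignment (see [1]) | none | $O(\log k/\log\log k)$ | No |
| Hettle et al. [8] | distributions | $O(1)$ | Yes |
| **This work**, $k\to\infty$ | distributions | $3.691\ldots$, tight | Yes |
| **This work**, $k\to\infty$ | $k^\alpha$ samples, $\alpha$ regular | $2+H(\alpha)$, tight | Yes |

*Table 1: Guarantees for general independent weights. Contiguity assumes a Hamiltonian path.*

Bei, Igarashi, Lu and Suksompong [3] study a price of connectivity for deterministic goods under a max-min objective. Faw, Singla and Wang [5] study online load balancing from few samples.

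The constant $h$ is familiar from Lee and Lee's Harmonic bin packing algorithm [12]. We use their size classes, and Lemma 4 adapts the classical calculation. The packing step in Lemma 3 is related to the analysis of unit-fraction packing by Bar-Noy, Ladner and Tamir [2]. We also use exponential tilting, medians of means, and an argument of Hoffmann-Jørgensen [9].

## 3 Striping with Sampled Weights

### 3.1 Cutting a Path

Given sizes $\omega_v\ge0$, let $A=\omega(V)/k$. The procedure $\mathrm{Cut}(\omega)$ scans the ordering and closes an interval as soon as its size exceeds $A$. This creates at most $k$ intervals, which we subdivide to obtain exactly $k$.

The *core* of a part is the part without its last vertex. Every core $I$ has $\omega(I)\le A$. For deterministic weights, this already gives ratio $2$.

### 3.2 The Shifted Partition Algorithm

Suppose the target load is $1$. A weight slightly above $1/m$ causes an overflow when it occurs $m$ times in one part. Among $k$ parts, this becomes likely when its probability is about $k^{-1/m}$. Probabilities much below $k^{-\alpha}$ cannot be detected. We therefore subtract a *shift* from each weight, so that the remainder exceeds $1/m$ with probability at most roughly $k^{-\min(\alpha,1/m)}$. The size of a vertex is its shift plus the effective bandwidth of the clipped remainder.

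We may assume $\alpha\le1$. Fix an integer $M\ge300$ with $M>2/\alpha$, and set
$$\delta=1/M,\qquad c_m=\min(\alpha,1/m)\quad(2\le m\le M).$$
Choose $0<\eta<\delta/(M+1)$ so that no sum of the $c_m$, with repetitions allowed, lies in $(1,1+(M+2)\eta]$. Put $q=k^{1-\eta}$ and $Q=k^{1-2\delta}$. Hats denote empirical quantities.

> **Algorithm 1 (Shifted Partition)**
>
> **Input:** An ordering of $V$, the number $k$, and $\lceil k^\alpha\rceil$ observations of $(X_v)_{v\in V}$, divided into four nearly equal batches.
>
> **Step 1. Scale (batch 1).** For each observed total $T=X(V)>0$ and each $1\le i\le k^2$, run Steps 2–4 with $\tau=iT/k^2$ and $N_v=\min(X_v/\tau,1)$.
>
> **Step 2. Shift (batch 2).** Let $a_v$ be the least $a\ge0$ such that $\widehat\Pr[N_v>a+1/m]\le2q^{-c_m}$ for all $2\le m\le M$. Put $Y_v=N_v-a_v$.
>
> **Step 3. Size (batch 3).** Set
> $$\hat b_v=\max\{0,\log_Q\hat{\mathbb E}\,Q^{\min(Y_v,\delta)}\},\qquad \hat w_v=a_v+\hat b_v+\frac{\mathbf 1[a_v>0]}{\log k},$$
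> $$\hat g_v=k^\eta\,\widehat\Pr[X_v>\tau]+\sum_{m=2}^Mk^{c_m-\eta}\,\widehat\Pr[Y_v>1/m].$$
>
> **Step 4. Cut.** Record the candidate $\mathrm{Cut}(\hat w+\hat g+z)$. If $\alpha<1/2$, use $z=0$. If $\alpha>1/2$, try each of the polynomially many surcharges $z$ defined in Appendix A.5.
>
> **Step 5. Select.** Also record $\mathrm{Cut}(\omega)$ for $\omega_v=\widehat\Pr[X_v>0]$, using batch 3. Divide batch 4 into $\lceil\log^2k\rceil$ nearly equal groups. Return the candidate minimizing the median of the group means of $L(\mathcal P)-\max_vX_v$.

**Theorem 1.** *Let $\alpha$ be regular and $\varepsilon>0$. There are $M$ and $k_0$ such that, for $k_0\le k\le|V|$, every ordering, and all independent nonnegative weights of finite mean, Shifted Partition returns a consistent partition $\mathcal P$ with*
$$\mathbb E\operatorname{cost}(\mathcal P)\le(2+H(\alpha)+\varepsilon)\,\mathrm{OPT}.$$
*For fixed $\alpha$ and $\varepsilon$, it uses polynomially many arithmetic operations, logarithms and exponentials.*

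**Proof Sketch:** The complete proof is in Appendix A. At the correct scale, the average size of a part is at most about $1$. The last vertex of a part adds at most another $1$, apart from values above the scale, which we charge to the tail of the optimum.

Within a core, a fluctuation in $(1/m,1/(m-1)]$ has probability at most about $k^{-c_m}$. Since there are only $k$ cores, the exponents of simultaneous fluctuations sum to at most $1$. If they sum to less than $1$, the fluctuations add at most about $H(\alpha)$.

When $\alpha>1/2$, exact sums such as $\frac12+\frac12$ and $\frac12+\frac13+\frac16$ can add more. The surcharges ensure that this happens only about as often as the optimal partition itself overflows. ∎

## 4 Lower Bounds on Planar Graphs

The construction forces many districts to join two heavy vertices. Each heavy vertex is surrounded by rings of rare workloads, so such a district must cross every ring.

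**Theorem 2.** *For all $\alpha,\varepsilon>0$ and $\Delta$, there are $C$ and $k_0$ with the following property. If $G$ is connected and planar, has maximum degree at most $\Delta$, and $k_0\le k\le|V|/C$, then*
$$\rho(G,k,\lceil k^\alpha\rceil)\ge2+H(\alpha)-\varepsilon,\qquad\rho(G,k,\infty)\ge2+h-\varepsilon.$$
*Weights in $[0,1]$ suffice.*

*Proof.* Fix $j,m_1,\dots,m_r$ and $\theta>0$ with $j\alpha+(1+\theta)\sum_i1/m_i<1$. Fix $0<\beta<1/2$. Put
$$R=r+j,\qquad t=\lceil k^\alpha\rceil,\qquad \ell=\lceil k/\log k\rceil,\qquad k'=k-(r+1)\ell.$$

*A set with small boundary.* Lipton and Tarjan [13] show that removing $O(n/\sqrt p)$ vertices from an $n$-vertex planar graph can leave components of at most $p$ vertices. Take $p=\sqrt k$, and regard the components and the removed vertices as pieces. Only an $O(k^{-1/4})$ fraction of the vertices have a neighbor in another piece. Collect pieces in increasing order of their proportion of such vertices, and trim the last one. This gives a set $S$ of $k'$ vertices, of which $O(k^{3/4})$ have a neighbor outside $S$.

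*The weights.* For large $C$, we can greedily choose $k'$ *centers* whose balls of radius $R$ are disjoint from one another and from $S$. Make each center *live* independently with probability $1/\log^2k$. Given these choices, the weights are independent and distributed as follows.

- Centers have weight $1-\beta$, and vertices of $S$ have weight $\beta$.
- A vertex at distance $i\in\{1,\dots,r\}$ from a center has weight $1/(m_i-1)$ with probability $k^{-(1+\theta)/m_i}$.
- A vertex at distance $r+1,\dots,R$ from a live center has weight $1$ with probability $1/(2t)$. Call these vertices *hidden*.

In all other cases the weight is zero.

*The optimum.* With probability $1-o(1)$ there are at most $2k/\log^2k$ live centers. In that case, pair each center with a vertex of $S$, and give each hidden vertex its own part. For each $i\le r$, spread the $O(k)$ vertices at distance $i$ from a center evenly over $\ell$ further parts. This uses at most $k$ parts.

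Each part of the last kind has $O(\log k)$ random weights. Its load exceeds $1$ only if $m_i$ of them are nonzero, which has probability $k^{-1-\theta+o(1)}$. Hence $\mathrm{OPT}\le1+o(1)$.

*Contiguous partitions.* Consider the partition returned by any rule. If the deterministic load of some part is at least $R+2$, the load bound below already holds.

Otherwise $\Omega(k)$ parts meet $S$. By connectivity, all but $O(k^{3/4})$ of them lie inside $S$, and so contain no center. Each part has $O(1)$ centers and $k'=k-o(k)$, so $\Omega(k)$ parts contain two centers. In each such part choose one center. A path in the part to another center contains vertices at distances $1,\dots,R$ from the chosen one.

Call a center *silent* if all observations at distances $r+1,\dots,R$ from it are zero. Every other center is live, so with probability $1-o(1)$ all but $o(k)$ centers are silent. A live center is silent with probability $(1-1/(2t))^{O(t)}=\Omega(1)$.

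Conditional on the observations, the balls are therefore independent, and each silent center is live with probability $\Omega(1/\log^2k)$. For a chosen silent center, the $R$ vertices on its path all have nonzero weight with conditional probability at least
$$k^{-j\alpha-(1+\theta)\sum_i1/m_i-o(1)}=\omega(1/k).$$
Thus, with probability $1-o(1)$, some part has load at least $2-2\beta+j+\sum_i1/(m_i-1)$.

By averaging, some fixed set of at most $2k/\log^2k$ live centers forces this expected cost up to $o(1)$. Taking $\beta$ small and $j,m_1,\dots,m_r$ nearly optimal proves the first claim.

When $j=0$ the distributions are fixed, so the bound also holds for a rule that knows them. Since $\sum_{i\le r}1/(s_i+1)=1-1/s_{r+1}$, we may take $m_i=s_i+1$. Taking $r$ large proves the second claim. ∎

With $r=j=0$, the same proof shows that the limiting price for deterministic weights is $2$. Randomness therefore adds exactly $h$.

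## 5 Conclusion

On grids with many districts and many cells per district, cutting one fixed striping path achieves the best worst-case balance available to any contiguous method. In that worst-case sense, $k^{1/2+\varepsilon}$ observations per cell are as useful as the distributions themselves.

Our $k_0$ is very large, so the results do not give numerical guarantees at the scale of the case studies in [8]. We also make no claim about the number of cut edges. The price for fixed $k$, and its behavior at the jumps of $H$, remain open.

## A Omitted Proofs

We prove Theorem 1. Asymptotic notation refers to $k\to\infty$ with $\alpha,M,\eta$ fixed, uniformly over instances. Every partition costs at most $\mathbb EX(V)\le k\,\mathrm{OPT}$. We may therefore disregard sampling failures of probability $k^{-\omega(1)}$.

### A.1 Scale and good blocks

Let $L^*$ be the maximum load of an optimal partition, and let $\tau_0=\min\{x:\Pr[L^*\le x]\ge\delta\}$. Until Section A.6, assume $\Pr[X(V)>0]\ge1/2$.

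With probability at least $1/4-\delta$, an observed total is positive and lies in $[\tau_0,4k\,\mathrm{OPT}]$. So Step 1 tries some $\tau\in[\tau_0,\tau_0+\delta\,\mathrm{OPT}]$. Fix this value and rescale so that $\tau=1$.

Put $D=\mathbb E(L^*-1)_+$. Since $\Pr[L^*<\tau_0]\le\delta$ and $\tau_0\le\mathrm{OPT}/(1-\delta)$,
$$\Pr[L^*\le1]\ge\delta,\qquad 1+D=\mathbb E\max(L^*,1)\le(1+3\delta)\mathrm{OPT}.\tag{1}$$

Define $\Phi(S)=\mathbb E\big[N(S)\mathbf 1[N(S)>1]\big]$. This function is monotone, superadditive on disjoint sets, and zero on singletons. Call $S$ *good* if $\Phi(S)\le k^{-1+\eta/4}$. A good set satisfies
$$\Pr[N(S)>1]\le k^{-1+\eta/4}=o(1/q).\tag{2}$$

**Lemma 1.** *The optimal partition can be refined into $k+o(k)$ good sets, called blocks, with $\sum_B\Phi(B)=O(1)$. In particular, $\mathbb EN(V)=O(k)$.*

*Proof.* For an optimal part $S$, let $\pi_S=\Pr[N(S)>1]$. By (1), $\pi_S\le1-\delta$ and $\sum_S\pi_S\le\ln(1/\delta)$.

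Reveal the $N_v$ in order, restarting the sum whenever it exceeds $1$. Each completed sum is at most $2$, so $\Pr[N(S)>2j-1]\le\pi_S^j$. Hence $\Phi(S)=O(\pi_S)$ and $\sum_S\Phi(S)=O(1)$.

Now scan each optimal part, starting a new block whenever the next vertex would destroy goodness. The union of two consecutive blocks is not good. By superadditivity, this creates $O(k^{1-\eta/4})$ additional blocks. ∎

### A.2 What the observations provide

**Lemma 2.** *Let $F_v:[0,\infty)\to[0,1]$ be fixed before a batch is drawn. Put $f_v=\mathbb EF_v(X_v)$, and suppose $f(V)\le k^2$. With probability $1-k^{-\omega(1)}$, every interval $I$ satisfies*
$$|\hat f(I)-f(I)|\le f(I)/\log k+k^{-\alpha}\log^5k.$$

*Proof.* Divide the ordering into $O(k^3)$ pieces, each a singleton or of $f$-value at most $1/k$. By Bernstein's inequality and a union bound, all unions $J$ of consecutive pieces have error at most $f(J)/(2\log k)+k^{-\alpha}\log^4k$, with the stated probability. Every interval lies between two such unions, possibly empty, whose $f$-values differ by at most $2/k$. ∎

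**Shifts.** Fix $m$ and let $\pi=q^{-c_m}$. For each $v$, consider half-lines $J\subseteq[\delta,\infty)$. We claim that
$$\Pr[N_v\in J]\ge3\pi\ \Rightarrow\ \widehat\Pr[N_v\in J]>2\pi,\qquad \Pr[N_v\in J]\le\pi\ \Rightarrow\ \widehat\Pr[N_v\in J]<2\pi.$$
It suffices to check the intersection of the half-lines of the first kind and the union of those of the second. Lemma 2, applied to singletons, does this for all $v$ at once. Consequently,
$$\Pr[Y_v>1/m]\le3q^{-c_m}\quad\text{for all }v,m,$$
and minimality of $a_v$ gives
$$a_v>0\ \Longrightarrow\ \Pr[Y_v\ge1/m]\ge q^{-1/m}\ \text{ for some }m.\tag{3}$$

By (2), a block contains fewer than $m$ vertices with positive shift that satisfy (3) for a given $m$. So only $O(k)$ shifts are positive. Each block also satisfies
$$\sum_{v\in B}\Pr[Y_v>1/m]\le4m\,q^{-c_m}.\tag{4}$$
Otherwise we could form $m$ disjoint groups, each with probability sum at least $q^{-c_m}$. This would give $\Pr[N(B)>1]\ge2^{-m}/q$, contrary to (2). By (4), the bound $\sum_v\Pr[X_v>1]\le\ln(1/\delta)$, and Lemma 2, we obtain $\hat g(V)=o(k)$.

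**Sizes.** Regard the shifts as fixed, and define
$$b_v=\max\{0,\log_Q\mathbb EQ^{\min(Y_v,\delta)}\},\qquad w_v=a_v+b_v,\qquad Z_v=\min(Y_v,\delta)-b_v.$$
Then $b_v\le\delta$, $Z_v\le\delta$, $N_v\ge w_v+Z_v$ and $\mathbb EQ^{Z_v}\le1$. We claim that, for all intervals $I$,
$$w(I)\le(1+o(1))\hat w(I)+o(1),\qquad \hat w(V)\le(1+o(1))w(V)+o(k).\tag{5}$$

If $a_v>0$, Lemma 2 applied to $Q^{\min(Y_v,\delta)-\delta}$ gives $|\hat b_v-b_v|=O(1/\log^2k)$. The last term of $\hat w_v$ covers this error, and these terms total $o(k)$.

If $a_v=0$, put $x_v=\mathbb EQ^{\min(N_v,\delta)}-1$, so that $b_v=\log_Q(1+x_v)$. Apply Lemma 2 to $Q^{-\delta}(Q^{\min(N_v,\delta)}-1)$, which is at most $N_v/\delta$, separately for two groups of vertices.

- If $x_v>1/\log k$, then $\hat x_v=(1+o(1))x_v$, and hence $\hat b_v=(1+o(1))b_v$.
- For the others, both $x_v$ and $\hat x_v$ are $O(1/\log k)$, so the logarithm is linear up to a factor $1+o(1)$. Their sums over an interval satisfy $|\hat x(I)-x(I)|\le x(I)/\log k+k^{-\delta}$.

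This proves (5).

### A.3 The size of a good block

Call $B$ *active at $y$* if $\sum_{v\in B}\Pr[Y_v>y]\ge k^{-1/2}/\log k$.

**Lemma 3.** *Let $B$ be good.*

(a) *We have $w(B)\le1+\delta$.*

(b) *If $B$ is active at $y\ge\delta$, then $w(B)\le\max(6/7,\,1-y+3\delta)$.*

(c) *If $B$ is active at $0.69$, then $w(B)\le0.31+3\delta$.*

*Proof.* Let $F=\{v\in B:\mathbb EQ^{Z_v}=1\}$ and $C=B\setminus F$. Each $v\in C$ has $w_v=a_v>0$. By (3), we can assign it a *length* $\ell_v\in\{1/2,1/3,\dots,1/M\}$ with
$$\Pr[N_v\ge w_v+\ell_v]\ge q^{-\ell_v}.\tag{6}$$

*Step 1: Tilting $F$.* Let $\widetilde\Pr$ be the probability measure with density $Q^{Z(F)}$. Reveal the $Z_v$, $v\in F$, and stop when their sum first exceeds $x\ge0$. The sum is then at most $x+\delta$ and at most $N(F)$. Therefore
$$\widetilde\Pr[Z(F)>x]\le Q^{x+\delta}\Pr[N(F)>x].$$
For $x=1$ the right side is $o(1)$, by (2). Also $\widetilde\Pr[Z(F)\le-\delta]\le Q^{-\delta}$. So some $\sigma\in\{0,\delta,\dots,1\}$ has $\widetilde\Pr[\sigma-\delta<Z(F)\le\sigma]\ge\delta/2$. As $Q\le q$, it follows that
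$$\Pr[Z(F)>\sigma-\delta]\ge\tfrac\delta2q^{-\sigma},\qquad \Pr[N(F)>x-\delta]\ge\tfrac\delta2q^{-x}\quad(0\le x\le\sigma).\tag{7}$$

By (2), an event of probability at least $\delta/(2q)$ cannot force $N(B)>1$. Intersecting independent events from (6) and (7), we obtain for every $U\subseteq C$:

1. If $\ell(U)\le1$, then $w(U)\le1-\ell(U)$.
2. If $\ell(U)+\sigma\le1$, then $w(U)+w(F)\le1-\ell(U)-\sigma+\delta$.
3. If $\ell(U)\le1<\ell(U)+\sigma$, then $w(U)\le\delta$.

Since sizes in $C$ are positive, property 1 shows that no subset has length exactly $1$.

*Step 2: If $\ell(C)+\sigma>1$, then $w(B)\le6/7$.* Pack $C$ into unit bins $U_1,\dots,U_n$ by First Fit Decreasing on the lengths. Two bins cannot be opened by items of the same length, since the earlier one would be filled exactly. Thus all items in $U_i$ have length at most $1/(i+1)$.

Let an item of length $1/m$ open $U_n$, so $m\ge n+1$. At that moment every earlier bin has length greater than $1-1/m$. By property 1, these bins have total size at most $(n-1)/m$.

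We next show that
$$w(U_n)+w(F)\le\frac1{\max(n,2)}+2\delta.$$
If $\ell(U_n)+\sigma>1$, then $w(U_n)\le\delta$. Property 2, applied to a maximal subset of $U_n$ of length at most $1-\sigma$, gives $w(F)\le1/(n+1)+\delta$.

Otherwise $n\ge2$. Add items of $U_{n-1}$ to $U_n$ as long as the length stays at most $1-\sigma$. Some item does not fit, so property 2 gives $w(U_n)+w(F)\le1/n+\delta$.

Hence
$$w(B)\le\frac{n-1}m+\frac1{\max(n,2)}+2\delta.$$
For $n\le4$, the bound $m\ge n+1$ makes this at most $17/20+2\delta\le6/7$.

For $n\ge5$, group the items by the odd part of their denominator. Each group has length less than $1$: its partial sums in decreasing order are multiples of the current length, so they cannot pass $1$ without equaling it. Items with denominator at most $m$ therefore have total length less than $\lceil m/2\rceil$. This gives $(n-1)(1-1/m)<\lceil m/2\rceil$, and so $n-1\le\lceil m/2\rceil$. Since $m\ge6$, we get $w(B)\le4/7+1/5+2\delta\le6/7$.

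*Step 3: Parts (a) and (b).* The number of vertices with $Y_v>y$ is at most $N(B)/y$. By independence,
$$\sum_{v\in B}\Pr[Y_v>y]\,\Pr[N(B\setminus v)\ge1-y-a_v]\le\Phi(B)/y.$$
Thus $B$ is not active at $y\ge\delta$ if
$$\Pr[N(B\setminus v)\ge1-y-a_v]\ge\tfrac\delta2q^{-1/2}\quad\text{for every }v\in B,\tag{8}$$
because then $\sum_v\Pr[Y_v>y]=O(k^{-1/2-\eta/4})$.

Suppose $w(B)>6/7$. Step 2 and property 2 give $w(B)+\ell(C)+\sigma\le1+\delta$. This proves (a), and shows that $\ell(C)+\sigma\le1/2$.

By (6) and (7), we then have $Z(B)\ge-\delta$ with probability at least $\frac\delta2q^{-1/2}$. On that event,
$$N(B\setminus v)\ge w(B)-w_v-2\delta\ge w(B)-a_v-3\delta.$$
If $w(B)>1-y+3\delta$, this implies (8). Part (b) follows.

*Step 4: Part (c).* Every good set $B$ satisfies
$$\Pr\big[N(B)\ge\min(w(B),1/3)-\delta\big]\ge\tfrac\delta2q^{-1/2}.\tag{9}$$

To see this, first suppose $\ell(C)\ge1/3$. Take items in decreasing order until their length reaches $1/3$. The total is at most $1/2$: there is one item, or two items of length at most $1/4$, or a last item shorter than $1/6$. Now apply (6).

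If $\ell(C)<1/3$, apply (6) to all of $C$. Combine this with the first event of (7) if $\ell(C)+\sigma\le1/3$, and otherwise with the second event for $x=1/3-\ell(C)$. This proves (9).

If $w(B)>0.31+3\delta$, applying (9) to each $B\setminus v$ gives (8) with $y=0.69$. ∎

### A.4 The load of a core

Suppose Step 4 of the algorithm uses a surcharge $z\ge0$ for which the average size is $A\le1+4\delta$. By Lemma 3(a) and (5), this holds for $z=0$. By Lemma 2 and (5), every core $I$ satisfies
$$w(I)\le A-z(I)+o(1),\qquad \sum_{v\in I}\Pr[Y_v>1/m]\le3k^{-c_m+\eta},\qquad\sum_{v\in I}\Pr[X_v>1]=o(1).\tag{10}$$

Now fix the observations and draw fresh weights. Call $v$ *large* if $Y_v>\delta$. Its *class* $m_v$ is defined by $1/m_v<Y_v\le1/(m_v-1)$. Let $c$ be the sum of $c_{m_v}$ over the large vertices of $I$. Call $I$ *typical* if $c\le1$ and its other vertices have $\sum Z_v\le1-c+4\delta$.

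If $c>1$, some set of at most $M+1$ large vertices has $\sum c_{m_v}>1+(M+2)\eta$. By (10), this has probability $O(k^{-1-\eta})$.

If $c\le1$, there are at most $M$ large vertices. Sum over their identities and classes, and apply Markov's inequality to $Q^{\sum Z_v}$ over the other vertices. Each of the $O(1)$ lists of classes contributes at most
$$O(k^{-c+M\eta})\,Q^{-(1-c+4\delta)}=O(k^{-1-\delta+M\eta})$$
to the probability that $I$ is not typical. So all cores are typical with probability $1-O(k^{-\eta})$.

The remaining event contributes $o(1)$ to $\mathbb E\max_IN(I)$. Indeed, $N_v\le w_v+Z_v+\mathbf 1[Y_v>\delta]$ and $\mathbb EZ_v\le0$, so $\mathbb EN(I)=O(1)$. Since $N_v\in[0,1]$, we get $\mathbb Ee^{N(I)}=O(1)$ and $\mathbb E\max_IN(I)^2=O(\log^2k)$. Cauchy–Schwarz gives the claim.

A typical core satisfies
$$N(I)\le A-z(I)+4\delta+o(1)+\Big(1-c+\sum_{v\text{ large}}Y_v\Big).\tag{11}$$

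**The case $\alpha<1/2$.** We show that the last bracket is at most $H(\alpha)$. Let $j$ count the large vertices with $c_{m_v}=\alpha$. Each has $Y_v\le1$, and the other large vertices have $Y_v\le1/(m_v-1)$.

If $c<1$, use these values in the definition of $H$, and fill almost all of the remaining budget $1-c$ with small unit fractions. If $c=1$, irrationality forces $j=0$, and the bracket is at most $2\le H(\alpha)$. Therefore
$$\mathbb E\max_IN(I)\le1+H(\alpha)+8\delta+o(1).\tag{12}$$

### A.5 Surcharges for $\alpha>1/2$

Here $c_m=1/m$. For $r\ge2$, define the *pattern* $\Pi_r=(s_1+1,\dots,s_{r-1}+1,s_r)$. The first patterns are $(2,2)$, $(2,3,6)$ and $(2,3,7,42)$. The reciprocals in each pattern sum to $1$. Set
$$\xi_2=0.31,\quad d_2=0.38,\qquad \xi_r=\frac2{s_r^3-s_r},\quad d_r=\frac1{s_r+1}\quad(r\ge3).$$

**Lemma 4.** *Let $2\le m_1\le\dots\le m_n$ be integers with $\sum_i1/m_i\le1$. Then*
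$$1+\sum_i\frac1{m_i(m_i-1)}\le h,$$
*unless the list is a pattern $\Pi_r$, in which case the left side is at most $h+\xi_r$. Moreover, $H(\alpha)=h$ for $\alpha\ge1/2$.*

*Proof.* Let $r$ be the first index with $m_r\ne s_r+1$. If there is none, the left side is a partial sum of $h$. Otherwise, the initial $1$ and the first $r-1$ terms contribute $\sum_{i\le r}1/s_i$, and the remaining reciprocals total at most $1/s_r$.

If $m_r\ge s_r+2$, the remaining terms contribute at most $1/(s_r(s_r+1))=1/s_{r+1}$. Otherwise $m_r=s_r$ and the list is $\Pi_r$. For $r\ge3$, the excess over $h$ is then at most $\frac1{s_r(s_r-1)}-\frac1{s_{r+1}}=\xi_r$. For $r=2$, it is $2-h<0.31$.

For $\alpha\ge1/2$, each unit of $j$ in the definition of $H$ can be replaced by a term $m_i=2$. The first assertion then gives $H(\alpha)\le h$, and the lists $m_i=s_i+1$ give the reverse inequality. ∎

**Definition of $z$.** Consider only patterns with $s_r\le M$, and let $\mathcal M$ be the set of their entries. For $m\in\mathcal M$, let $\xi(m)=\xi_r$ for the first pattern $\Pi_r$ containing $m$. Put $y_m=\frac1{m-1}-\xi(m)$. The identity $\frac1{s-1}-\frac2{s^2-1}=\frac1{s+1}$ and monotonicity give
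$$m\in\Pi_r\ \Longrightarrow\ \xi(m)\ge\xi_r\ \text{ and }\ my_m\ge1+d_r.\tag{13}$$

Let $u_2=3/4$, and $u_m=(m+2)/2$ for $m\ge3$. The algorithm tries every choice of integers $K_m\in[1,2k]$, $m\in\mathcal M$. For each $m$, it does the following.

- Estimate $p_{m,v}=\Pr[Y_v>y_m]$ from batch 3.
- Mark the $(m-1)K_m$ vertices with the largest estimates, or all vertices if there are fewer. Let $\Lambda_m$ be the sum of the unmarked estimates.
- Set $z_{m,v}=\xi(m)$ on marked vertices, and $z_{m,v}=\xi(m)u_mK_m\hat p_{m,v}/\Lambda_m$ on the others, with $0/0=0$.

The surcharge is $z=\sum_mz_m$. Note that $z_m(V)\le\phi_mK_m$, where $\phi_m=(m-1+u_m)\xi(m)$.

We analyze the choice in which $K_m$ is $\lceil\delta k\rceil$ plus the number of blocks active at $y_m$.

**Lemma 5.** *For this choice, $A\le1+4\delta$.*

*Proof.* We have $\phi_2=0.5425$ and $\phi_3+\phi_6=9/70$. For $r\ge4$, the two new entries of $\Pi_r$ contribute at most $6/(s_r^2-1)$. Together with all later entries, they contribute at most $7/s_r^2$. Hence
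$$\sum_{m'\ge m}\phi_{m'}\le\min(1/7,\,1/m)\qquad(m\in\mathcal M,\ m\ge3).$$

Charge $\phi_m$ to each block active at $y_m$. The size of a block plus its charges is then at most $1+3\delta$:

- If it has no charge, use Lemma 3(a).
- If its least charged index is $m\ge3$, use Lemma 3(b) and $y_m>1/m$.
- If it is active at $y_2=0.69$, use Lemma 3(c) and $0.31+0.5425+1/7<1$.

The uncharged amount is at most $0.7\lceil\delta k\rceil$. Summing over the $k+o(k)$ blocks, and using (5) and $\hat g(V)=o(k)$, proves the lemma. ∎

Call a core *$m$-exposed* if $z_m(I)<\xi(m)$. Let $\mathcal E_r$ be the event that some core is $m$-exposed for all $m\in\Pi_r$ and contains distinct vertices with $Y_v>y_m$, one for each entry $m$ of $\Pi_r$.

By (11) and Lemma 4, a typical core has load at most $A+h+4\delta+o(1)$ unless its classes form a pattern $\Pi_r$. In that case the excess is at most $\xi_r$. It disappears if $z(I)\ge\xi_r$, or if some large vertex has $Y_v\le y_{m_v}$. Therefore
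$$\mathbb E\max_IN(I)\le1+h+8\delta+\sum_r\xi_r\Pr[\mathcal E_r]+o(1).\tag{14}$$

**Lemma 6.** *We have $\sum_r\xi_r\Pr[\mathcal E_r]\le1.21D+o(1)$.*

*Proof.* Fix $r$ and put $\gamma=\sum_B\Pr[N(B)>1+d_r]$, which is $O(1)$ by Lemma 1. The blocks are independent and refine the optimum, so
$$1-e^{-\gamma}\le\Pr[L^*>1+d_r]\le D/d_r.\tag{15}$$

Fix $m\in\Pi_r$. Let $\lambda_B$ be the sum of the $p_{m,v}$ over a block $B$, omitting the $m-1$ largest. The sum of the products of these probabilities over all ordered $m$-tuples of distinct vertices of $B$ is at least $\lambda_B^m$. Also $p_m(B)=o(1)$, by (4). So exactly $m$ of the events $\{Y_v>y_m\}$ occur in $B$ with probability at least $(1-o(1))\lambda_B^m/m!$. By (13),
$$\sum_B\lambda_B^m\le m!\,\gamma+o(1).$$

Remove the $m-1$ most probable vertices from each block active at $y_m$. The inactive blocks have total $p_m$-value $o(\sqrt k)$, and $K_m\ge\delta k$. By Hölder's inequality, the remaining vertices have total $p_m$-value at most
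$$K_m^{1-1/m}\big((m!\,\gamma)^{1/m}+o(1)\big).$$
This set does not depend on batch 3. So Lemma 2 and the marking rule give the same bound for $\Lambda_m$.

An $m$-exposed core has no marked vertex and satisfies $\hat p_m(I)\le\Lambda_m/(u_mK_m)$. Hence the sum of $\hat p_m(I)^m$ over these cores is at most $\Lambda_m^m/(u_mK_m)^{m-1}$. Because $\alpha>1/2$, Lemma 2 gives $p_m(I)\le(1+o(1))\hat p_m(I)+o(k^{-1/2})$. By Minkowski's inequality,
$$\sum_{I\ m\text{-exposed}}p_m(I)^m\le m!\,u_m^{1-m}\gamma+o(1).$$
The coefficient $m!\,u_m^{1-m}$ is $8/3$ for $m=2$. For $m\ge3$ it is at most $1$, by the AM–GM inequality for $2,\dots,m$.

An exposed core causes $\mathcal E_2$ with probability at most $p_2(I)^2/2$. For $r\ge3$, it causes $\mathcal E_r$ with probability at most $\prod_{m\in\Pi_r}p_m(I)$. Apply Hölder's inequality with the entries of $\Pi_r$ as exponents. These probabilities then sum to at most $\kappa_r\gamma+o(1)$, where $\kappa_2=4/3$ and $\kappa_r=5/3>\sqrt{8/3}$ for $r\ge3$.

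Each of the probabilities is $o(1)$ by (10), and the cores are independent. Using (15),
$$\Pr[\mathcal E_r]\le1-e^{-\kappa_r\gamma}+o(1)\le\kappa_r(1-e^{-\gamma})+o(1)\le\kappa_rD/d_r+o(1).$$
Finally,
$$\sum_r\frac{\xi_r\kappa_r}{d_r}\le\frac43\cdot\frac{0.31}{0.38}+\sum_{r\ge3}\frac{10}{3s_r(s_r-1)}<1.09+0.12.\qquad∎$$

### A.6 Completing the proof of Theorem 1

**Restoring the weights.** Let $R_v=(X_v-1)_+$. Then $\mathbb E\max_vR_v\le D$. Considering the outcomes in which only one $R_v$ is positive, and using (1), gives $\delta\sum_v\mathbb ER_v\le D$. Moreover,
$$\max_IR(I)\le\max_vR_v+\sum_I\ \sum_{u\ne v\in I}R_v\mathbf 1[R_u>0].$$
By (10), the right side has expectation at most $(1+o(1))D$. The last vertex of a part adds at most $1+\max_vR_v$.

Combine these bounds with (12), or with (14) and Lemma 6. For large $k$, some candidate costs at most
$$2+H(\alpha)+8\delta+3.21D+o(1+D)\le(2+H(\alpha)+9\delta)(1+3\delta)\,\mathrm{OPT}.$$
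Here we used (1) and $3.21<2+h\le2+H(\alpha)$.

**The case $\Pr[X(V)>0]<1/2$.** Here $\sum_v\Pr[X_v>0]\le\ln2$. By Lemma 2, each core of the additional candidate in Step 5 has $\sum_{v\in I}\Pr[X_v>0]=o(1)$. The preceding argument, with $R_v=X_v$ and $D=\mathrm{OPT}$, bounds its cost by $(2+o(1))\mathrm{OPT}$.

**Selection.** For a candidate $\mathcal P$, write $L=L(\mathcal P)$ and $W=L-\max_vX_v\ge0$. Following [9], reveal the weights in order until some part has load greater than $x$. At that time every load is at most $x+\max_vX_v$. If $W>2x$, the later weights must by themselves give some part a load greater than $x$. Hence $\Pr[W>2x]\le\Pr[L>x]^2$. By Markov's inequality,
$$\mathbb EW^2\le8\int_0^\infty x\Pr[L>x]^2\,dx\le8(\mathbb EL)^2.$$

By Chebyshev's inequality, each group mean in Step 5 is within $\operatorname{cost}(\mathcal P)/\log k$ of $\mathbb EW$ with probability at least $0.9$. With probability $1-k^{-\omega(1)}$, the median is this accurate for all $k^{O(1)}$ candidates.

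The difference $\operatorname{cost}(\mathcal P)-\mathbb EW=\mathbb E\max_vX_v$ does not depend on $\mathcal P$. So the returned partition costs at most $1+o(1)$ times the best candidate. Taking $M$ large, and then $k_0$ large, proves the guarantee. Each candidate is built and evaluated with polynomially many operations, which proves the running time. ∎
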